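\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\db}{\bar d}
\newcommand{\wt}{\widetilde}
\newcommand{\hB}{h_{\mathrm B}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{The information rate of the occupation numbers\\ of interacting lattice fermions}
\author{Claude}
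\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The occupation numbers of interacting lattice fermions are studied as an information source. We prove that if the state is clustering and the one-particle basis is delocalised, then the joint law of all the occupation numbers is close, in Ornstein's distance, to their law in the quasi-free state with the same two-point function. This determines the information rate of the momentum occupation numbers in every translation-invariant pure phase, at any temperature and coupling. For an ergodic state, the rate equals the Boltzmann entropy of the momentum distribution if and only if the quadratic observables show no crystalline order, no pairing and no coherence between species. The Lempel--Ziv algorithm then attains this rate. For bosons the approximation theorem is false, even for product states.
\end{abstract}

\section{Introduction and basic facts}

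A classical information source is a random string, and its entropy decides how far it can be compressed. A quantum system in equilibrium produces such a string once it is measured. Johnson and Suhov \cite{js1}, \cite{js2} treated the ideal Bose and Fermi gases in this way, taking as digits the numbers of particles in the one-particle eigenstates. They identified the information rate with the von Neumann entropy per unit volume and showed that the Lempel--Ziv algorithm attains it. They named systems with interaction as a next step. The present paper determines what becomes of their source when lattice fermions interact.

Consider $q$ species of fermions in the cube $\Lambda=\Lambda_L=\{1,\dots,L\}^d$, with annihilation operators $c_{x\sigma}$, $x\in\Lambda$, $1\le\sigma\le q$. There are $N=qL^d$ modes. For each momentum $k\in(2\pi/L)\Z^d$, taken modulo $2\pi$, put
\begin{equation}\label{eq:modes}
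c_{k\sigma}=L^{-d/2}\sum_{x\in\Lambda}e^{-ik\cdot x}c_{x\sigma},\qquad K_{k\sigma}=c_{k\sigma}^*c_{k\sigma}.
\end{equation}
The operators $K_{k\sigma}$ commute. Any state therefore makes $K=(K_{k\sigma})$ a random binary array, whose law we call $P^L$. In the grand canonical ideal gas its entries are independent. With an interaction, every momentum mode is coupled to every other. The values of $P^L$ are then diagonal entries of the density matrix in a basis which does not diagonalise it.

Write $H$ for Shannon entropy and $\eta(t)=-t\log t-(1-t)\log(1-t)$. Subadditivity gives
\begin{equation}\label{eq:subadd}
H(P^L)\le\sum_{k,\sigma}\eta(\ep K_{k\sigma}),
\end{equation}
and the right side is the Boltzmann entropy of kinetic theory. Is (\ref{eq:subadd}) an equality up to $o(L^d)$? If not, what is the information rate?

The same question arises in the study of quantum quenches. If the interaction is suddenly switched off, $H(P^L)$ is called the diagonal entropy, and the right side of (\ref{eq:subadd}) is the entropy of the generalised Gibbs ensemble. Santos, Polkovnikov and Rigol \cite{spr} found numerically that in integrable systems the two can differ by an extensive amount. Exact calculations for paired states give the ratio $1/2$; see \cite{gurarie} and \cite{ac}. Alba and Calabrese \cite{ac} attribute this to the vanishing of most overlaps, and expect the ratio $1$ if none vanish. States without a pair structure are treated in \cite{btc}. These calculations use explicitly known overlaps, which are not available for a general interacting state.

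Two other lines of work are close to ours. Fermionic central limit theorems, beginning with Hudson \cite{hudson}, show that a \emph{fixed number} of delocalised modes is asymptotically quasi-free; see also \cite{gluza}, \cite{kze} and \cite{csg}. Such statements do not determine an entropy. A random word of a good linear code has independent digits on every small set of positions, and yet has deficient entropy. In the theory of fermion sampling, the law of all $N$ outputs is controlled by averaging over a \emph{random} basis; see \cite{odmz}, \cite{cte} and \cite{am}. The plane waves in (\ref{eq:modes}) offer nothing to average over.

Our main result, Theorem \ref{thm:main}, covers all $N$ modes at once and every delocalised basis. For any clustering state, the string of outcomes can be coupled with that of a quasi-free state so that they differ in $o(N)$ places. No small coupling constant and no rate of decay of correlations is required. Theorem \ref{thm:rate} then decides, for every ergodic state, whether (\ref{eq:subadd}) is asymptotically an equality, and gives the rate whenever there is no crystalline order. The result depends on Fermi statistics. In Section \ref{sec:bosons} we give a Bose ensemble which obeys the central limit theorem and violates the analogue of Theorem \ref{thm:main}.

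The proof has two steps. First, a Lipschitz function of the outcomes, smoothed by a little noise, defines an operator whose triple graded commutators with local Fermi fields are small \emph{in norm}. Second, such an operator has nearly the same expectation in a clustering state as in the corresponding quasi-free state. Smoothing by noise is borrowed from the invariance principle of \cite{moo}, and the relation between discrete and fermionic derivatives appears in \cite{lp}. We bound a cubic form through its anticommutator, a device of Bell \cite{bell} used recently by Christiansen \cite{christiansen}. The second step is a form of Stein's method \cite{stein}, based on the fermionic Ornstein--Uhlenbeck semigroup (cf.\ \cite{cl}).

Sections \ref{sec:prelim} and \ref{sec:main} contain the definitions and the main statements, which are proved in Sections \ref{sec:deriv}--\ref{sec:gibbs}. Section \ref{sec:bosons} treats bosons and Section \ref{sec:lz} treats Lempel--Ziv parsing. We work on the lattice throughout and do not treat the continuum gas.

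\section{Preliminary results}\label{sec:prelim}

Let $\Lambda\subset\Z^d$ be finite, let $\cH=\ell^2(\Lambda\times\{1,\dots,q\})$ and let $N=\dim\cH$. For $u\in\cH$ put $\gamma(u)=c(u)+c(u)^*$, so that $\gamma(u)^2=\|u\|^2$. The vectors $\delta_{x\sigma}$ and $i\delta_{x\sigma}$ form a real orthonormal basis $(e_a)_{a\le 2N}$. We write $\gamma_a=\gamma(e_a)$, and $x(a)$ for the site of $e_a$. The $\gamma_a$ are anticommuting self-adjoint unitaries. The parity automorphism $\Theta$ sends $\gamma(u)$ to $-\gamma(u)$ and defines even and odd operators. We write $\A(\cH')$ for the algebra generated by the fields of a subspace $\cH'$, and $\A(X)$ for that of a set of sites $X$.

\begin{definition}
The covariance of a state $\rho$ is the matrix $C_{ab}=\rho(\gamma_a\gamma_b)-\delta_{ab}$. We write $\wt\rho$ for the quasi-free state with the same covariance. It vanishes on odd monomials and is given on even ones by Wick's rule.
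\end{definition}

The possible covariances are exactly the purely imaginary antisymmetric matrices of norm at most $1$, and each belongs to a unique quasi-free state \cite{araki1}. We allow measurements more general than particle counting.

\begin{definition}
A \emph{detector array} consists of an orthogonal decomposition $\cH=\cH_1\oplus\dots\oplus\cH_n$ into non-zero subspaces and, for each $k$, even positive operators $M_k(0),\dots,M_k(m)\in\A(\cH_k)$ with sum $1$. Its outcome in the state $\rho$ has the law
\[
P_\rho(s)=\rho\big(M_1(s_1)\cdots M_n(s_n)\big),\qquad s\in\{0,\dots,m\}^n.
\]
Let $p_{ak}$ be the norm of the projection of $e_a$ on $\cH_k$, and put $\kappa=\max_{a,k}p_{ak}$.
\end{definition}

Since $\sum_kp_{ak}^2=1$, we have $\kappa\ge N^{-1/2}$. The occupation numbers of an orthonormal basis $(u_j)$ form an array with $m=1$ and $\kappa=\max_j\|u_j\|_\infty$. For the plane waves, $\kappa=L^{-d/2}$.

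\begin{definition}
Let $\Lambda(x,r)=\{y\in\Lambda:|y-x|\le r\}$, where $|\cdot|$ is the maximum norm. For integers $0\le r\le R$ put
\[
\alpha_x(r,R)=\sup|\rho(AB)-\rho(A)\rho(B)|,\qquad \alpha_\rho(r,R)=\frac1{|\Lambda|}\sum_{x\in\Lambda}\alpha_x(r,R),
\]
the supremum being over $A\in\A(\Lambda(x,r))$ and $B\in\A(\Lambda\setminus\Lambda(x,R))$ of norm at most $1$. A sequence of states $\rho^L$ is \emph{clustering} if $\lim_{R\to\infty}\limsup_{L\to\infty}\alpha_{\rho^L}(r,R)=0$ for each $r$.
\end{definition}

Ornstein's distance between two laws on strings, normalised by the number of modes, is
\begin{equation}\label{eq:dbar}
\db(P,Q)=\frac1N\min\ep\,\#\{k:X_k\ne Y_k\}=\frac1N\max_f|P(f)-Q(f)|.
\end{equation}
The minimum is over couplings of $X\sim P$ and $Y\sim Q$. The maximum is over real functions which are $1$-Lipschitz for the Hamming distance. In particular $\db$ is jointly convex. Closeness in $\db$ transfers the asymptotic equipartition property.

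\begin{proposition}\label{prop:aep}
Let $P^L,Q^L$ be laws on $\{0,1\}^N$, $N=qL^d$, with $\db(P^L,Q^L)\to0$. Suppose that $Q^L$ is a product over groups of coordinates of bounded size and that $L^{-d}H(Q^L)\to h$. Then $L^{-d}H(P^L)\to h$. Further, for each $\delta>0$ there are sets of size at most $e^{(h+\delta)L^d}$ whose $P^L$-probability tends to $1$, while any sets of size at most $e^{(h-\delta)L^d}$ have $P^L$-probability tending to $0$.
\end{proposition}

\begin{proof}
Take an optimal coupling. Subadditivity and concavity bound the entropy of $X+Y$ modulo $2$ by $N\eta(\db)$, so $|H(X)-H(Y)|\le N\eta(\db)$. The statements about sets hold for $Q^L$, by Chebyshev's inequality for $\log Q^L(Y)$. With probability tending to $1$, $X$ and $Y$ differ in $o(N)$ places. A Hamming ball of radius $o(N)$ has $e^{o(N)}$ points, so both statements pass to $P^L$.
\end{proof}

\section{Main result}\label{sec:main}

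Put $v_r=2q(2r+1)^d$.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $m$, such that for every state $\rho$, every detector array, all $0\le r\le R$ and all $\varepsilon\in(0,1)$,
\[
\db(P_\rho,P_{\wt\rho})\le4\varepsilon+\frac C\varepsilon\big(\alpha_\rho(0,r)+v_r\alpha_\rho(r,R)\big)+\frac{Cv_R^2\kappa}{\varepsilon^4}.
\]
In particular, for fixed $d,q,m$, if $(\rho^L)$ is clustering and $\kappa\to0$, then $\db(P_{\rho^L},P_{\wt\rho^L})\to0$.
\end{theorem}

\begin{remark}
For a product of even states on blocks of bounded diameter, such as the input in fermion sampling, the bound is $O(\kappa^{1/5})$. The theorem also covers even measurements on bounded blocks of sites after a free evolution, once all entries of the one-particle propagator are small. Neither hypothesis can be omitted. Without clustering, the equal mixture of the empty and full states is a counterexample. Without $\kappa\to0$, so is a classical lattice gas with correlated neighbours, measured in the site basis.
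\end{remark}

Now let $\omega$ be a state of the infinite lattice which is invariant under the translations $\tau_x$. It is \emph{ergodic} if it is extremal among such states. On the torus $\T^d$, with normalised measure $dp$, define $q\times q$ matrices by the $L^2$-convergent series
\[
\nu_{\sigma\sigma'}(p)=\sum_ye^{-ip\cdot y}\omega(c_{0\sigma}^*c_{y\sigma'}),\qquad
\varphi_{\sigma\sigma'}(p)=\sum_ye^{ip\cdot y}\omega(c_{0\sigma}c_{y\sigma'}).
\]
These are the momentum distribution and the pairing amplitude. For almost every $p$ there is a quasi-free state of $2q$ modes $(\pm,\sigma)$ with
\begin{equation}\label{eq:cell}
\langle c_{\pm\sigma}^*c_{\pm\sigma'}\rangle=\nu_{\sigma\sigma'}(\pm p),\quad
\langle c_{\pm\sigma}c_{\mp\sigma'}\rangle=\varphi_{\sigma\sigma'}(\pm p),\quad
\langle c_{\pm\sigma}^*c_{\mp\sigma'}\rangle=\langle c_{\pm\sigma}c_{\pm\sigma'}\rangle=0
\end{equation}
(see Section \ref{sec:ti}). Let $\pi_p$ be the law of its $2q$ occupation numbers.

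\begin{definition}
Put
\[
h(\omega)=\frac12\int H(\pi_p)\,dp,\qquad \hB(\omega)=\sum_\sigma\int\eta(\nu_{\sigma\sigma}(p))\,dp .
\]
We call $\hB$ the Boltzmann entropy. For a local operator $A$ let
\[
b_A(p)=\lim_{L\to\infty}\omega\big(A_L(p)^*A_L(p)\big),\qquad A_L(p)=L^{-d}\sum_{x\in\Lambda_L}e^{-ip\cdot x}\tau_x(A).
\]
The limit exists by the mean ergodic theorem. The state is \emph{crystalline} if $b_A(p)>0$ for some $p\ne0$ and some $A$ of the form $c_{0\sigma}^*c_{y\sigma'}$ or $c_{0\sigma}c_{y\sigma'}$.
\end{definition}

Factor states cluster, so a translation-invariant factor state is ergodic and not crystalline. This includes every translation-invariant \emph{pure phase}, by which we mean an extremal KMS state or a pure ground state.

\begin{theorem}\label{thm:rate}
Let $\omega$ be ergodic, and let $P^L$ be the law of the momentum occupation numbers (\ref{eq:modes}) in the restriction of $\omega$ to $\Lambda_L$.
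\begin{enumerate}
\item[(a)] If $\omega$ is not crystalline, there are laws $Q^L$, under which the groups $(K_{k\sigma},K_{-k,\sigma})_{\sigma\le q}$ for distinct sets $\{k,-k\}$ are independent, such that $\db(P^L,Q^L)\to0$. Moreover
\[
\lim_{L\to\infty}L^{-d}H(P^L)=h(\omega),
\]
and the equipartition property of Proposition \ref{prop:aep} holds with this rate.
\item[(b)] If $\omega$ is crystalline, then $\limsup_{L\to\infty}L^{-d}H(P^L)<\hB(\omega)$.
\item[(c)] We have $L^{-d}H(P^L)\to\hB(\omega)$ if and only if $\omega$ is not crystalline and, almost everywhere, $\varphi=0$ and $\nu$ is diagonal.
\end{enumerate}
\end{theorem}

Part (a) shows how far the ratio $1/2$ mentioned in the Introduction extends.

\begin{corollary}\label{cor:half}
Let $q=1$, and let $\omega$ be ergodic and not crystalline. Then $\hB(\omega)/2\le h(\omega)\le\hB(\omega)$. The first inequality is an equality if and only if $\omega$ is a pure quasi-free state.
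\end{corollary}

The ensembles of \cite{js1} are Gibbs states in a finite volume. To cover these, fix an even translation-invariant interaction $\Phi$ of finite range, including the chemical potential, and fix $0<\beta<\infty$. Let $\rho^L$ be the Gibbs state of $\sum_{X\subset\Lambda_L}\Phi(X)+W^L$. Here $W^L$ is even, self-adjoint and supported within a fixed distance of the boundary, which allows periodic boundary conditions.

\begin{assumption}\label{ass:phase}
There is an extremal $\beta$-KMS state $\omega$ such that $\rho^L(\tau_{x_L}A)\to\omega(A)$ for all local $A$, whenever the distance from $x_L$ to the complement of $\Lambda_L$ tends to infinity.
\end{assumption}

All such limit points are KMS states. The assumption therefore holds whenever the KMS state is unique, and in particular at every temperature when $d=1$ \cite{araki2}.

\begin{theorem}\label{thm:gibbs}
Under Assumption \ref{ass:phase}, the sequence $(\rho^L)$ is clustering, and the conclusions of Theorem \ref{thm:rate}(a) hold for the momentum occupation numbers in $\rho^L$.
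\end{theorem}

\begin{remark}
Suppose that the KMS state is unique and that $\Phi$ conserves the number of particles of each species, as in the Hubbard chain. Then $\varphi=0$ and $\nu$ is diagonal. The rate is thus given by the ideal gas formula of \cite{js1}, with the interacting momentum distribution in place of the Fermi--Dirac one. It need no longer be the von Neumann entropy. For example, take a spinless chain with a non-zero nearest-neighbour density interaction and no hopping. Then $\nu$ is constant and $h=\eta(\nu)$. The von Neumann entropy is that of a Markov chain with dependent steps and the same marginals, and is strictly smaller.
\end{remark}

The proofs rest on three lemmas. Define the graded derivative
\[
\partial_uX=\tfrac12\big(\gamma(u)X-\Theta(X)\gamma(u)\big),\qquad\partial_a=\partial_{e_a}.
\]
It is real-linear in $u$, and satisfies $\|\partial_uX\|\le\|u\|\|X\|$ and $\partial_u(XY)=(\partial_uX)Y+\Theta(X)\partial_uY$. If a monomial $X$ does not contain $\gamma_a$, then $\partial_aX=0$ and $\partial_a(\gamma_aX)=X$. Hence the $\partial_a$ anticommute and $\partial_a^2=0$. Put
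\[
[F]_1=\max_a\|\partial_aF\|,\qquad[F]_3=\max_{a,b,c}\|\partial_c\partial_b\partial_aF\|.
\]

\begin{lemma}\label{lem:deriv}
Fix a detector array, a real $1$-Lipschitz function $f$ and $\varepsilon\in(0,1)$. There is an even operator $F$ such that $|P_\rho(f)-\rho(F)|\le2\varepsilon N$ for every state $\rho$, and
\[
[F]_1\le C\varepsilon^{-1},\qquad[F]_3\le C\kappa\,\varepsilon^{-4},
\]
where $C$ depends only on $m$.
\end{lemma}

\begin{lemma}\label{lem:stein}
For every state $\rho$, every even $F$ and all $0\le r\le R$,
\[
\frac{|\rho(F)-\wt\rho(F)|}{2N}\le\big(2\alpha_\rho(0,r)+v_r\alpha_\rho(r,R)+2N^{-1/2}\big)[F]_1+v_R^2[F]_3 .
\]
\end{lemma}

For the third lemma fix an orthonormal basis $(u_j)$ of $\cH$ and put $c_j=c(u_j)$. The covariance of a state $\rho$ is equivalent to the pair of matrices $G_{jl}=\rho(c_j^*c_l)$ and $\Delta_{jl}=\rho(c_jc_l)$. For an $N\times N$ matrix $X$ with Hilbert--Schmidt norm $\|X\|_2$, let
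\begin{equation}\label{eq:star}
|X|_*=\frac1N\sum_j\max_l|X_{jl}|\le N^{-1/2}\|X\|_2.
\end{equation}

\begin{lemma}\label{lem:gauss}
If $\rho,\rho'$ are quasi-free, the laws of the occupation numbers $c_j^*c_j$ satisfy
\[
\db(P_\rho,P_{\rho'})\le C\big(|G-G'|_*+|\Delta-\Delta'|_*\big)^{2/5},
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:deriv}, $|P_\rho(f)-P_{\wt\rho}(f)|\le4\varepsilon N+|\rho(F)-\wt\rho(F)|$. Apply Lemma \ref{lem:stein}, use $N^{-1/2}\le\kappa$, and maximise over $f$ in (\ref{eq:dbar}). For the last assertion let $L\to\infty$, $R\to\infty$, $r\to\infty$ and $\varepsilon\to0$, in that order.
\end{proof}

\section{Proof of the derivative bounds}\label{sec:deriv}

We begin with two consequences of anticommutation. If $b_k$ are pairwise anticommuting self-adjoint operators and $t_k$ are real, then $(\sum t_kb_k)^2=\sum t_k^2b_k^2$. Hence
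\begin{equation}\label{eq:linear}
\Big\|\sum_kt_kb_k\Big\|^2\le\sum_kt_k^2\|b_k\|^2.
\end{equation}

\begin{lemma}\label{lem:cubic}
Let $I_1,I_2,I_3$ be disjoint finite sets, and let $b_k$, $k\in I_1\cup I_2\cup I_3$, be pairwise anticommuting and self-adjoint. Suppose $\|b_k\|\le\kappa$ and $\sum_{k\in I_i}\|b_k\|^2\le1$ for each $i$. Let $t$ be a real array on $I_1\times I_2\times I_3$ such that fixing any one index leaves an array of $\ell^2$ norm at most $T$. Then
\[
\Big\|\sum t_{klj}b_kb_lb_j\Big\|\le\sqrt3\,\kappa T.
\]
\end{lemma}

\begin{proof}
For a triple $J=(k,l,j)$, the operator $W_J=it_{klj}b_kb_lb_j$ is self-adjoint. Two of them anticommute when the triples share exactly $0$ or $2$ indices. Put $W=\sum_JW_J$ and $W_{(k)}=\sum_{J\ni k}W_J$. Let $\Sigma$ be the sum of $W_JW_{J'}$ over ordered pairs sharing exactly one index. Then
\[
W^2=\sum_JW_J^2+\Sigma\le3\sum_JW_J^2+\Sigma=\sum_kW_{(k)}^2.
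\]
For $k\in I_1$, inequality (\ref{eq:linear}) and Cauchy--Schwarz give
\[
\|W_{(k)}\|\le\|b_k\|\sum_l\|b_l\|\,\kappa\Big(\sum_jt_{klj}^2\Big)^{1/2}\le\kappa T\|b_k\|.
\]
The same holds on $I_2$ and $I_3$, so $\|W\|^2\le3\kappa^2T^2$.
\end{proof}

For a function $g$ on $\{0,\dots,m\}^n$, write $g(M)=\sum_sg(s)\prod_kM_k(s_k)$. Thus $\rho(g(M))=P_\rho(g)$ and $\|g(M)\|\le\max|g|$. Let $S$ be the Markov operator which independently replaces each symbol, with probability $\varepsilon$, by a uniformly chosen one. We take
\begin{equation}\label{eq:F}
F=(S^2f)(M).
\end{equation}
Since $|S^2f-f|\le2\varepsilon n$, the first assertion of Lemma \ref{lem:deriv} holds. The two factors of $S$ have different purposes. One makes the differences of $f$ square-summable, and the other lets us treat them as numbers rather than operators.

For $1\le i\le m$, let $D_k^ig(s)$ be the value of $g$ with $s_k$ set to $i$, minus its value with $s_k$ set to $0$. Then $D_k^iS=(1-\varepsilon)SD_k^i$. Put $\theta=(2(m+1)/\varepsilon)^{1/2}$.

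\begin{lemma}\label{lem:bessel}
Let $g=Sf$. For all $s,k$, all $i,i',i''$, and all disjoint sets $I,I'$ not containing $k$,
\[
|D_k^ig(s)|\le1,\qquad\sum_{l\ne k}\big(D_l^{i'}D_k^ig(s)\big)^2\le\theta^2,\qquad
\sum_{l\in I,\,j\in I'}\big(D_j^{i''}D_l^{i'}D_k^ig(s)\big)^2\le\theta^4 .
\]
\end{lemma}

\begin{proof}
The function $\psi=D_k^if$ is bounded by $1$, which gives the first bound. Let $Y$ be the result of applying the noise to $s$. Its coordinates are independent, with laws $\mu_l\ge\varepsilon/(m+1)$. The variables
\[
w_l^i=\frac{I(Y_l=i)}{\mu_l(i)}-\frac{I(Y_l=0)}{\mu_l(0)}
\]
have mean $0$ and variance at most $\theta^2$. For $l\ne j$,
\[
SD_l^{i'}\psi(s)=\ep\big[\psi(Y)w_l^{i'}\big],\qquad SD_j^{i''}D_l^{i'}\psi(s)=\ep\big[\psi(Y)w_l^{i'}w_j^{i''}\big].
\]
Each of the families $(w_l^{i'})_l$ and $(w_l^{i'}w_j^{i''})_{l\in I,j\in I'}$ is orthogonal. Bessel's inequality gives the other two bounds.
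\end{proof}

\begin{lemma}\label{lem:transfer}
Let $J$ range over tuples of $\ell$ distinct detectors. Let $B_J\in\A(\bigoplus_{k\in J}\cH_k)$, and let $g_J$ be a function which does not depend on the symbols in $J$. Then
\[
\Big\|\sum_JB_J\,(Sg_J)(M)\Big\|\le\varepsilon^{-\ell}\max_{U,s}\Big\|\sum_{J\subset U}g_J(s)B_J\Big\|,
\]
where $U$ ranges over the subsets of $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
Let $U$ contain each detector independently with probability $\varepsilon$. Put
\[
\Pi_U(s)=(m+1)^{-|U|}\prod_{k\notin U}M_k(s_k).
\]
These operators are positive, their sum over $s$ is $1$, and $(Sg)(M)=\ep\sum_s\Pi_U(s)g(s)$. For $g=g_J$, the sum over $s$ depends only on $U\setminus J$. We may therefore insert the factor $\varepsilon^{-\ell}I(J\subset U)$, which gives
\[
\sum_JB_J(Sg_J)(M)=\varepsilon^{-\ell}\,\ep\sum_sX_U(s)\Pi_U(s),\qquad X_U(s)=\sum_{J\subset U}g_J(s)B_J.
\]
The operator $\Pi_U(s)$ is even and belongs to the detectors outside $U$, so it commutes with $X_U(s)$. The sum over $s$ thus equals $\sum_s\Pi_U(s)^{1/2}X_U(s)\Pi_U(s)^{1/2}$, whose norm is at most $\max_s\|X_U(s)\|$.
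\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:deriv}]
On $\A(\cH_k)$, the map $\partial_a$ is the derivative along the projection of $e_a$ on $\cH_k$. It therefore preserves $\A(\cH_k)$ and has norm at most $p_{ak}$ there. In particular $B_{ak}^i=\partial_aM_k(i)$ is an odd skew-adjoint element of $\A(\cH_k)$, of norm at most $p_{ak}$. Such elements anticommute for different $k$. Since $\sum_{i=0}^mB_{ak}^i=0$, the Leibniz rule gives, for any $g$,
\[
\partial_a\,g(M)=\sum_k\sum_{i=1}^mB_{ak}^i\,(D_k^ig)(M).
\]
From now on we omit the symbols $i$ and the sums over them. Each estimate is made for fixed symbols, and the sums cost a factor at most $m^3$. Write $F_k=(D_kS^2f)(M)$, $F_{kl}=(D_lD_kS^2f)(M)$, and so on. With all sums taken over distinct detectors,
\begin{align}
\partial_aF={}&\sum B_{ak}F_k,\nonumber\\
\partial_b\partial_aF={}&\sum(\partial_bB_{ak})F_k-\sum B_{ak}B_{bl}F_{kl},\label{eq:second}\\
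\partial_c\partial_b\partial_aF={}&\sum(\partial_c\partial_bB_{ak})F_k-\sum B_{ak}B_{bl}B_{cj}F_{klj}\nonumber\\
&+\sum\big((\partial_bB_{ak})B_{cl}-(\partial_cB_{ak})B_{bl}+(\partial_cB_{bk})B_{al}\big)F_{kl}.\label{eq:third}
\end{align}
Up to a power of $1-\varepsilon$, each $F_J$ equals $(Sg_J)(M)$, where $g_J$ is the corresponding difference of $g=Sf$. So Lemma \ref{lem:transfer} applies. Together with Lemma \ref{lem:bessel} and (\ref{eq:linear}), it gives
\begin{equation}\label{eq:rows}
\Big\|\sum_kB_{ak}F_k\Big\|\le\varepsilon^{-1},\qquad
\Big\|\sum_{l\ne k}B_lF_{kl}\Big\|\le\varepsilon^{-1}\theta\max_l\|B_l\|,
\end{equation}
for any fixed $k$ and any odd skew-adjoint $B_l\in\A(\cH_l)$. The first inequality bounds $[F]_1$.

In (\ref{eq:third}), the first sum has norm at most $\sum_kp_{ak}p_{bk}p_{ck}\le\kappa$. For each term on the last line, sum over $l$ by (\ref{eq:rows}), and then over $k$ by $\sum_kp_{ak}p_{bk}\le1$ or its analogue. This gives the bound $\varepsilon^{-1}\theta\kappa$.

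For the cubic sum, Lemma \ref{lem:transfer} leaves $\varepsilon^{-3}$ times the norm of
\[
\sum_{k,l,j\in U\text{ distinct}}D_jD_lD_kg(s)\,B_{ak}B_{bl}B_{cj}.
\]
Assign the elements of $U$ independently and uniformly to three sets $I_1,I_2,I_3$. The sum is $27$ times the expectation of its restriction to $I_1\times I_2\times I_3$. Apply Lemma \ref{lem:cubic} with $b_k$ equal to $iB_{ak}$, $iB_{bk}$ and $iB_{ck}$ on the three sets. By Lemma \ref{lem:bessel} we may take $T=\theta^2$. The cubic sum therefore has norm at most $27\sqrt3\,\varepsilon^{-3}\theta^2\kappa$, and the bound on $[F]_3$ follows.
\end{proof}

\section{Proof of the comparison lemmas}\label{sec:compare}

Given a covariance $C$, define linear maps on the algebra by
\[
\cN X=\sum_a\gamma_a\partial_aX,\qquad\cC X=\frac12\sum_{a,b}C_{ab}\,\partial_b\partial_aX.
\]
The first multiplies a monomial by its degree. The second contracts a pair of its factors in all possible ways. With $\tr$ the normalised trace, Wick's rule reads
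\begin{equation}\label{eq:wick}
\wt\rho(X)=\tr(e^{\cC}X).
\end{equation}

Take a second copy of $\cH$, with fields $\gamma_a'$ anticommuting with the $\gamma_a$. For $0\le t\le1$, let $T_t$ be the $*$-homomorphism $\gamma_a\mapsto t\gamma_a+\sqrt{1-t^2}\,\gamma'_a$ followed by the partial expectation $XX'\mapsto X\wt\rho(X')$. The density matrix of $\wt\rho$ in the second copy is even, and so commutes with the first copy. Hence the partial expectation is unital and completely positive, and $T_t$ is a contraction.

Expanding a monomial by Wick's rule gives $T_t=t^{\cN}e^{(1-t^2)\cC}$. Since $\partial_a$ commutes with $\cC$, and they lower the degree by $1$ and $2$ respectively,
\begin{equation}\label{eq:ou}
T_1X=X,\qquad T_0X=\wt\rho(X),\qquad\partial_aT_t=tT_t\partial_a,\qquad t\frac{d}{dt}T_t=(\cN-2\cC)T_t .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
We first estimate $\rho((\cN-2\cC)F)$. It is the sum over $a$ of
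\[
\epsilon_a=\rho(\gamma_aY)-\sum_bC_{ab}\,\rho(\partial_bY),\qquad Y=\partial_aF.
\]
Fix $a$ and put $x=x(a)$. Let $I$ and $I'$ be the sets of indices $b$ with $x(b)$ in $\Lambda(x,r)$ and $\Lambda(x,R)$ respectively. Thus $|I|\le v_r$ and $|I'|\le v_R$. Write $\zeta_a=\alpha_x(0,r)+|\rho(\gamma_a)|$, so that
\begin{equation}\label{eq:zeta}
|\rho(\gamma_aB)|\le\zeta_a\|B\|\qquad\text{for }B\in\A(\Lambda\setminus\Lambda(x,r)).
\end{equation}

The map $E_bX=X-\gamma_b\partial_bX=\frac12(X+\gamma_b\Theta(X)\gamma_b)$ is a contraction which deletes the monomials containing $\gamma_b$. Put $E_J=\prod_{b\in J}E_b$. Telescoping gives
\[
X-E_JX=\sum_{b\in J}\gamma_bE_{\{c\in J:\,c<b\}}\partial_bX,\qquad\text{and so}\qquad\|X-E_JX\|\le\sum_{b\in J}\|\partial_bX\|.
\]
Applying the identity to $Y$ and the inequality to $\partial_bY$, we obtain
\begin{equation}\label{eq:taylor}
\Big\|Y-E_IY-\sum_{b\in I}\gamma_b\partial_bY\Big\|\le v_r^2[F]_3,\qquad\|\partial_bY-E_{I'}\partial_bY\|\le v_R[F]_3.
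\end{equation}
Thus $Y$ is nearly affine in the fields close to $x$, with coefficients supported far from $x$.

Three terms remain to be estimated. First, $|\rho(\gamma_aE_IY)|\le\zeta_a[F]_1$ by (\ref{eq:zeta}).

Second, $\partial_aY=0$. For $b\in I\setminus\{a\}$, the operator $E_{I'}\partial_bY$ is supported outside $\Lambda(x,R)$ and has norm at most $[F]_1$. Hence, by (\ref{eq:taylor}),
\[
|\rho(\gamma_a\gamma_b\partial_bY)-C_{ab}\rho(\partial_bY)|\le\alpha_x(r,R)[F]_1+2v_R[F]_3.
\]

Third, write $C_{ab}=iw_b$ with $w_b$ real, and put $w=\sum_{b\notin I}w_be_b$. Then $\rho(\gamma_a\gamma(w))=i\|w\|^2$, so (\ref{eq:zeta}) gives
\begin{equation}\label{eq:tail}
\Big(\sum_{b\notin I}|C_{ab}|^2\Big)^{1/2}=\|w\|\le\zeta_a .
\end{equation}
Therefore $\|\sum_{b\notin I}C_{ab}\partial_bY\|=\|\partial_wY\|\le\zeta_a[F]_1$.

Altogether $|\epsilon_a|\le(2\zeta_a+v_r\alpha_x(r,R))[F]_1+3v_R^2[F]_3$. Also $\sum_a\rho(\gamma_a)^2\le1$, because $|\rho(\gamma(u))|\le\|u\|$ for all $u$. Averaging over $a$ gives
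\[
\frac{|\rho((\cN-2\cC)F)|}{2N}\le\big(2\alpha_\rho(0,r)+v_r\alpha_\rho(r,R)+2N^{-1/2}\big)[F]_1+3v_R^2[F]_3.
\]
By (\ref{eq:ou}) we have $[T_tF]_1\le t[F]_1$, $[T_tF]_3\le t^3[F]_3$ and
\[
\rho(F)-\wt\rho(F)=\int_0^1\rho\big((\cN-2\cC)T_tF\big)\frac{dt}t.
\]
Apply the preceding estimate to $T_tF$ and integrate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Formulas (\ref{eq:second}) and (\ref{eq:wick}) hold in any real orthonormal basis. Here we use the basis $u_j,iu_j$, and write $a\in j$ for the two indices of mode $j$. Let $X=C'-C$. For $a\in j$ and $b\in l$,
\[
|X_{ab}|\le2|G_{jl}-G'_{jl}|+2|\Delta_{jl}-\Delta'_{jl}|.
\]
Take $F$ from (\ref{eq:F}), and let $\rho_t$ be the quasi-free state with covariance $C+tX$. The maps $\cC$ and $\cC'$ commute, so (\ref{eq:wick}) gives $\frac d{dt}\rho_t(F)=\rho_t((\cC'-\cC)F)$. For $a\in j$, formula (\ref{eq:second}) yields
\[
\sum_bX_{ab}\partial_b\partial_aF=\sum_{b\in j}X_{ab}(\partial_bB_{aj})F_j-B_{aj}\sum_{l\ne j}\Big(\sum_{b\in l}X_{ab}B_{bl}\Big)F_{jl}.
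\]
All the $X_{ab}$ are purely imaginary, so (\ref{eq:rows}) bounds the norm of this by $(2+2\theta/\varepsilon)\max_b|X_{ab}|$. Summing over $a$, we find
\[
\db(P_\rho,P_{\rho'})\le4\varepsilon+C\varepsilon^{-3/2}\big(|G-G'|_*+|\Delta-\Delta'|_*\big).
\]
Optimising over $\varepsilon$, and using $\db\le1$, completes the proof.
\end{proof}

\section{Translation-invariant states}\label{sec:ti}

An ergodic state need not cluster, so we use its central decomposition $\omega=\ep\,\xi$ (\cite{br}, Section 4.2). Here $\xi$ is a random state which is almost surely a factor state. Its law is translation-invariant, by uniqueness of the decomposition. The law is also ergodic, since a non-trivial invariant event would split $\omega$ into two disjoint invariant states.

We use the following cluster property (\cite{br}, Theorem 2.6.5). For a factor state $\xi$ and a local $A$,
\begin{equation}\label{eq:factor}
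\sup_B|\xi(AB)-\xi(A)\xi(B)|\to0\qquad\text{as }R\to\infty,
\end{equation}
where $B$ ranges over local operators of norm at most $1$ supported outside $[-R,R]^d$. The convergence is uniform on the unit ball of a finite-dimensional local algebra. By stationarity and dominated convergence, $\ep\,\alpha_{\xi|\Lambda_L}(r,R)\to0$ as $R\to\infty$, uniformly in $L$. Theorem \ref{thm:main} and the convexity of $\db$ now give
\begin{equation}\label{eq:mixture}
\db\big(P^L,\ep P_{\wt\xi}\big)\to0,
\end{equation}
where $\wt\xi$ denotes the quasi-free state associated with $\xi|\Lambda_L$.

Next we describe the matrices $G$ and $\Delta$ of $\xi$ in the plane wave basis. Consider the stationary matrix-valued fields
\[
g_y(x)=\big(\xi(c_{x\sigma}^*c_{x+y,\sigma'})\big)_{\sigma\sigma'},\qquad g'_y(x)=\big(\xi(c_{x\sigma}c_{x+y,\sigma'})\big)_{\sigma\sigma'}.
\]
For any field put $\hat g(p)=L^{-d}\sum_{x\in\Lambda_L}e^{-ip\cdot x}g(x)$. By (\ref{eq:factor}), $b_A(p)=\lim\ep|\xi(A_L(p))|^2$. So $b_A(p)$ is the mass at $p$ of the spectral measure of the corresponding entry of $g_y$ or $g'_y$.

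For $L>2r$, define the $q\times q$ blocks
\begin{equation}\label{eq:trunc}
G^{(r)}_{kl}=\sum_{|y|\le r}e^{-il\cdot y}\hat g_y(l-k),\qquad\Delta^{(r)}_{kl}=\sum_{|y|\le r}e^{-il\cdot y}\hat g'_y(l+k).
\end{equation}
In the site basis, these matrices arise from $G$ and $\Delta$ by deleting the entries at distance greater than $r$ and inserting $O_r(L^{d-1})$ bounded entries which wrap around the boundary. Since $\|c(u)\|=\|u\|$, we have $\sum_y(\|g_y(0)\|_2^2+\|g'_y(0)\|_2^2)\le2q$. The Fourier transform preserves the Hilbert--Schmidt norm, so
\begin{equation}\label{eq:hs}
\lim_{r\to\infty}\limsup_{L\to\infty}\frac1N\,\ep\big(\|G-G^{(r)}\|_2^2+\|\Delta-\Delta^{(r)}\|_2^2\big)=0.
\end{equation}
The block $\ep G^{(r)}_{kl}$ vanishes unless $l=k$, where it is the partial Fourier sum of $\nu$ at $k$. Likewise $\ep\Delta^{(r)}_{kl}$ vanishes unless $l=-k$, where it is the partial Fourier sum of $\varphi$ at $k$.

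Let $G^0,\Delta^0$ be obtained from $\ep G,\ep\Delta$ by deleting all blocks with $l\ne\pm k$. The block-diagonal part of a covariance is a covariance, so they define a quasi-free state. Let $Q^L$ be the law of its occupation numbers. Under $Q^L$ the groups $\{k,-k\}$ are independent, and the one-mode marginals are those of $P^L$. By (\ref{eq:hs}) and Jensen's inequality,
\begin{equation}\label{eq:hs0}
\lim_{r\to\infty}\limsup_{L\to\infty}\frac1N\big(\|G^0-\ep G^{(r)}\|_2^2+\|\Delta^0-\ep\Delta^{(r)}\|_2^2\big)=0.
\end{equation}

Regard the covariance of the group of $k$ as a step function on $\T^d$, ignoring the at most $2^d$ momenta with $k=-k$. By (\ref{eq:hs0}), it converges in $L^2$ to (\ref{eq:cell}). In particular (\ref{eq:cell}) is a covariance for almost every $p$. The entropy of a group is a continuous function on the compact set of covariances. Hence
\begin{equation}\label{eq:limits}
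L^{-d}H(Q^L)\to h(\omega),\qquad L^{-d}\sum_{k,\sigma}H(K_{k\sigma})\to\hB(\omega).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
Let $g$ be an entry of $g_y-\ep g_y$ or of $g'_y-\ep g'_y$. Its spectral measure has no atom at $p\ne0$ by hypothesis, and none at $0$ by ergodicity. We claim that $\ep\sup_p|\hat g(p)|^2\to0$. This is the mean form of the uniform Wiener--Wintner theorem (cf.\ \cite{bourgain}). To prove it, average over shifts in $\Lambda_n$ and apply Cauchy--Schwarz:
\[
\sup_p|\hat g(p)|^2\le n^{-2d}\sum_{z,z'\in\Lambda_n}\Big|L^{-d}\sum_{x\in\Lambda_L}g(x+z)\overline{g(x+z')}\Big|+O(n/L).
\]
By the ergodic theorem, the mean of the right side tends to $n^{-2d}\sum_{z,z'}|\ep\, g(z)\overline{g(z')}|$. This tends to $0$ as $n\to\infty$, by Wiener's lemma.

For fixed $r$, it follows from (\ref{eq:trunc}) that the largest entries of $G^{(r)}-\ep G^{(r)}$ and $\Delta^{(r)}-\ep\Delta^{(r)}$ tend to $0$ in mean. Combining this with (\ref{eq:star}), (\ref{eq:hs}) and (\ref{eq:hs0}), we get
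\[
\ep\big(|G-G^0|_*+|\Delta-\Delta^0|_*\big)\to0.
\]
Lemma \ref{lem:gauss} and (\ref{eq:mixture}) give $\db(P^L,Q^L)\to0$. The rest follows from (\ref{eq:limits}) and Proposition \ref{prop:aep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(b) and (c)]
In a quasi-free state, Wick's rule gives, for distinct modes $j,j'$,
\begin{equation}\label{eq:cov}
\mathrm{Cov}(K_j,K_{j'})=|\Delta_{jj'}|^2-|G_{jj'}|^2.
\end{equation}
Suppose that $b=b_A(p)>0$, where $p\ne0$ and $A=c_{0\sigma}^*c_{y\sigma'}$. Let $p_L$ be a nearest point to $p$ in the momentum lattice; it is non-zero for large $L$. For each $k$ put $j=(k,\sigma)$ and $j'=(k+p_L,\sigma')$. Define
\[
f(K)=\sum_k(K_j-\ep G_{jj})(K_{j'}-\ep G_{j'j'}).
\]
This function is $2$-Lipschitz, and has mean $0$ under the product $P^\otimes$ of the marginals of $P^L$. By (\ref{eq:cov}),
\[
\ep P_{\wt\xi}(f)=\sum_k\ep\Big((G_{jj}-\ep G_{jj})(G_{j'j'}-\ep G_{j'j'})+|\Delta_{jj'}|^2-|G_{jj'}|^2\Big).
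\]
By (\ref{eq:hs}), replacing $G,\Delta$ by $G^{(r)},\Delta^{(r)}$ causes an error which is an arbitrarily small multiple of $L^d$ when $r\ge|y|$ is large. After the replacement we make three observations.
\begin{enumerate}
\item The first term contributes $o(L^d)$, by the ergodic theorem.
\item The second contributes $O_r(1)$. Indeed the map $k\mapsto2k+p_L$ is at most $2^d$-to-one, and $\sum_k|\hat g(k)|^2\le1$ for any scalar field bounded by $1$.
\item Parseval's identity in $k$ gives $L^{-d}\sum_k|G^{(r)}_{jj'}|^2\ge|\hat g_y(p_L)_{\sigma\sigma'}|^2$. Since $|p-p_L|\le\pi/L$, the mean of this is at least
\[
b\,\Big|L^{-d}\sum_{x\in\Lambda_L}e^{i(p-p_L)\cdot x}\Big|^2\ge(2/\pi)^{2d}b.
\]
\end{enumerate}
With (\ref{eq:mixture}), these show that $\liminf\db(P^L,P^\otimes)>0$.

If instead $A=c_{0\sigma}c_{y\sigma'}$, take $j'=(p_L-k,\sigma')$ and omit the at most $2^d$ terms with $j=j'$. The roles of $G$ and $\Delta$ in observations 2 and 3 are exchanged, and the same conclusion follows.

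Marton's inequality \cite{marton} states that the relative entropy of any law $P$ with respect to a product law $Q$ on $N$ coordinates is at least $2N\db(P,Q)^2$. Thus
\[
\sum_jH(K_j)-H(P^L)\ge2N\,\db(P^L,P^\otimes)^2,
\]
and (b) follows from (\ref{eq:limits}).

For (c), note that $h(\omega)=\hB(\omega)$ exactly when $\pi_p$ is a product law for almost every $p$. By (\ref{eq:cell}) and (\ref{eq:cov}), this forces $\varphi=0$ and $\nu$ diagonal. Conversely, these conditions make $\pi_p$ a product law. Now combine (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:half}]
Let $(K_+,K_-)$ have law $\pi_p$. Both inequalities follow on integrating
\[
\tfrac12\big(H(K_+)+H(K_-)\big)\le H(\pi_p)\le H(K_+)+H(K_-).
\]
Equality holds on the left exactly when $K_+$ and $K_-$ determine each other. Their covariance is $|\varphi(p)|^2\ge0$, so this means that both are constant or that $K_+=K_-$. The latter says that $\nu(p)=\nu(-p)$ and $|\varphi(p)|^2=\nu(p)(1-\nu(p))$. These are precisely the cases in which
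\[
\begin{pmatrix}\nu(p)&\overline{\varphi(p)}\\ \varphi(p)&1-\nu(-p)\end{pmatrix}
\]
is a projection. So $h=\hB/2$ if and only if the generalised one-particle density matrix of $\omega$ is a projection. A state has this property if and only if it is pure and quasi-free \cite{araki1}.
\end{proof}

\section{Gibbs ensembles in a finite volume}\label{sec:gibbs}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
Suppose that $(\rho^L)$ is not clustering. Sites near the boundary form a vanishing fraction of $\Lambda_L$. Hence there are $r$, volumes $L_i\to\infty$, radii $R_i\to\infty$ and sites $x_i$, at distance tending to infinity from the boundary, such that $\alpha_{x_i}(r,R_i)$ is bounded away from $0$.

Translate $x_i$ to the origin, and extend the Gibbs state by the trace to a state $\rho_i$ of the infinite lattice. Then $\rho_i\to\omega$. Split operators into even and odd parts, split even parts into positive ones, and pass to a subsequence. We obtain a fixed local $A$, and operators $B_i$ supported outside $[-R_i,R_i]^d$, such that
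\begin{equation}\label{eq:contra}
\inf_i|\rho_i(AB_i)-\rho_i(A)\rho_i(B_i)|>0.
\end{equation}
Here either all $B_i$ are even with $0\le B_i\le1$, or all are odd with $\|B_i\|\le1$. We may also assume that $\psi(X)=\lim\rho_i(XB_i)$ exists for all $X$.

Let $\cU^i_t$ be the finite-volume dynamics. By the Lieb--Robinson bound \cite{nsy}, $\cU_t^iX$ converges in norm to the infinite-volume dynamics $\cU_tX$. For $f\in C_c^\infty(\mathbb R)$ put $\check f(z)=\int e^{izE}f(E)\,dE$. The KMS condition is equivalent to the identities (\cite{br}, Proposition 5.3.12)
\begin{equation}\label{eq:kms}
\int\check f(t)\,\rho_i(Y\,\cU^i_tX)\,dt=\int\check f(t+i\beta)\,\rho_i\big((\cU_t^iX)Y\big)\,dt.
\end{equation}

If the $B_i$ are even, they asymptotically commute with every fixed operator, so $0\le\psi\le\omega$. Taking $Y=X'B_i$ in (\ref{eq:kms}) shows that $\psi$ satisfies the KMS condition. By extremality $\psi=\psi(1)\omega$, which contradicts (\ref{eq:contra}).

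If the $B_i$ are odd, we use an idea of Hastings \cite{hastings}. The states $\rho_i$ are even, so $\psi$ vanishes on even operators. For odd $X$, take $Y=B_i$ in (\ref{eq:kms}). Asymptotic anticommutation gives
\[
\int\big(\check f(t)+\check f(t+i\beta)\big)\psi(\cU_tX)\,dt=0.
\]
The bracket is the transform of $(1+e^{-\beta E})f(E)$, which ranges over all of $C_c^\infty$. So the bounded continuous function $t\mapsto\psi(\cU_tX)$ vanishes. Thus $\psi=0$, again contradicting (\ref{eq:contra}). This proves clustering.

The state $\omega$ is translation-invariant, as one sees by shifting $x_L$ in Assumption \ref{ass:phase}. As an extremal KMS state it is a factor state. So Theorem \ref{thm:rate}(a) applies to it, and its restrictions are clustering by (\ref{eq:factor}).

Compare the covariances of $\rho^L$ and $\omega|\Lambda_L$. Entries at distance at most $r$ agree asymptotically in the bulk. The other entries are controlled by (\ref{eq:tail}). Hence the difference has Hilbert--Schmidt norm $o(N^{1/2})$. Two applications of Theorem \ref{thm:main}, and one of Lemma \ref{lem:gauss}, give $\db(P_{\rho^L},P_{\omega|\Lambda_L})\to0$. The result follows from Theorem \ref{thm:rate}(a), (\ref{eq:limits}) and Proposition \ref{prop:aep}.
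\end{proof}

\section{Bosons}\label{sec:bosons}

For ideal gases, the two statistics are handled in \cite{js1} by the same argument. With interaction they behave differently. For $\lambda>0$ define a law on $\Z_+$ by
\[
w(n)=\tfrac12I(n=0)+\tfrac12e^{-\lambda}\lambda^n/n!.
\]
Let $\rho^L$ be the Bose state on $\Lambda_L$ which is diagonal in the site occupation numbers $n_x$ and makes them independent with law $w$. It is the Gibbs state at $\beta=1$ of the on-site Hamiltonian $-\sum_x\log w(n_x)$. It is a translation-invariant, gauge-invariant product state.

In the quasi-free state with the same two-point function, the momentum occupation numbers are independent and geometric with mean $\lambda/2$. Call their law $Q^L$. Its entropy per mode is $\eta_+(\lambda/2)\ge\log(\lambda/2)$, where $\eta_+(t)=(t+1)\log(t+1)-t\log t$.

\begin{proposition}\label{prop:bose}
The law $P^L$ of the momentum occupation numbers in $\rho^L$ satisfies
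\[
L^{-d}H(P^L)\le\log2+\tfrac34\log\big(2\pi e(\lambda+\tfrac1{12})\big).
\]
Consequently $\inf_L\db(P^L,Q^L)>0$ for all sufficiently large $\lambda$.
\end{proposition}

\begin{proof}
The state $\rho^L$ is a mixture of coherent states with independent amplitudes $z_x$. Each amplitude is $0$ with probability $1/2$, and otherwise is uniform on the circle of radius $\sqrt\lambda$. Given $z$, the $K_k$ are independent Poisson variables. Their means are the squared moduli of the unitary Fourier transform of $z$, and so sum to $\sum_x|z_x|^2$.

An integer variable of variance $v$ has entropy at most $u(v)=\frac12\log(2\pi e(v+\frac1{12}))$; see \cite{ct}. By concavity, $H(K\mid z)\le L^du(\lambda/2)$. Holevo's bound \cite{yo} states that the mutual information between $z$ and $K$ is at most the von Neumann entropy of $\rho^L$. This is $L^dH(w)\le L^d(\log2+u(\lambda)/2)$. Adding the two bounds proves the first assertion.

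For large $\lambda$, it follows that $L^{-d}(H(Q^L)-H(P^L))$ is bounded below by a positive constant. Couple $X\sim P^L$ with $Y\sim Q^L$, and let $\delta_k$ be the probability that $X_k\ne Y_k$. The geometric law maximises entropy for a given mean, so
\[
H(Y_k\mid X_k)\le\eta(\delta_k)+\delta_k\,\eta_+\big(\lambda/(2\delta_k)\big).
\]
The right side is concave in $\delta_k$ and tends to $0$ with $\delta_k$. Since $H(Y)-H(X)\le\sum_kH(Y_k\mid X_k)$, the average of the $\delta_k$ is bounded away from $0$.
\end{proof}

By the classical central limit theorem for the Fourier coefficients of $z$, any fixed number of the $K_k$ in this example are asymptotically independent and geometric. The missing entropy is therefore invisible in the limiting finite-dimensional distributions.

\section{Lempel--Ziv parsing}\label{sec:lz}

We return to fermions. List the modes species by species, with the momenta in lexicographic order, so that $K$ is a binary string of length $N$.

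\begin{definition}[Lempel--Ziv parsing \cite{zl}]
Reading from the left, cut the string into words, each being the shortest block which differs from all earlier words. The last word may be incomplete. Let $c(K)$ be the number of words.
\end{definition}

\begin{theorem}\label{thm:lz}
Assume the hypotheses of Theorem \ref{thm:rate}(a) or of Theorem \ref{thm:gibbs}, and suppose that $\varphi=0$ and $\nu$ is diagonal almost everywhere. Then, in any dimension,
\[
\frac{c(K)\log N}{L^d}\to\hB(\omega)=h(\omega)\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Each word is an earlier word, possibly empty, followed by one digit. So at most $(2N)^c$ strings have $c$ words. The strings with $c(K)\log N\le(h-2\delta)L^d$ therefore number at most $e^{(h-\delta)L^d}$ for large $L$. By equipartition their probability tends to $0$.

For the upper bound, choose functions $\lambda_\sigma:\T^d\to(0,1)$, constant on the cubes of a finite grid, with
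\begin{equation}\label{eq:cross}
-\sum_\sigma\int\big(\nu_{\sigma\sigma}\log\lambda_\sigma+(1-\nu_{\sigma\sigma})\log(1-\lambda_\sigma)\big)\,dp\le\hB+\delta.
\end{equation}
The averages of $\nu_{\sigma\sigma}$ over a fine grid, moved slightly away from $0$ and $1$, have this property. For $j=(k,\sigma)$ put $\lambda_j=\lambda_\sigma(k)$. Along the string, $\lambda_j$ changes value $O(N/L)$ times. Discard the last word and all words within which it changes. The number $c'$ of remaining words is $c(K)-o(N/\log N)$. They are distinct, so $c'=o(N)$.

Suppose the $i$th remaining word has length $\ell_i$ and contains $a_i$ ones. Give a word of length $\ell$ with $a$ ones the weight $\big(\ell(\ell+1)^2\binom\ell a\big)^{-1}$. These weights sum to $1$ over all non-empty words. By the arithmetic--geometric mean inequality,
\[
c'\log c'\le\sum_i\log\binom{\ell_i}{a_i}+3\sum_i\log(\ell_i+1).
\]
The last sum is at most $c'\log(1+N/c')=o(N)$, and likewise $c'\log N=c'\log c'+o(N)$. Also $\binom\ell a\le\lambda^{-a}(1-\lambda)^{a-\ell}$ for every $\lambda\in(0,1)$. Hence
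\[
c(K)\log N\le-\sum_j\big(K_j\log\lambda_j+(1-K_j)\log(1-\lambda_j)\big)+o(N).
\]
Under $Q^L$, the right side divided by $L^d$ converges in probability to the left side of (\ref{eq:cross}), by Chebyshev's inequality. The sum is a Lipschitz function of $K$, with a constant independent of $L$. Since $\db(P^L,Q^L)\to0$, the same convergence holds under $P^L$. As $\delta$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
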